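# Explicit Eigenvalues of the BHEP Covariance Operator and Its Higher-Order Analogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null distribution of the Baringhaus–Henze–Epps–Pulley (BHEP) statistic is determined by the eigenvalues of a Gaussian integral operator with a correction of order two. In 2026, Ebner, Edelmann, Henze, Ouimet and Richards characterized the eigenvalues affected by the correction as roots of transcendental equations. This paper extends their theorem to corrections of every order and derives formulas for the roots. In every dimension, all but finitely many roots are sums of explicit, geometrically convergent series, and all of them are when the smoothing parameter $\beta$ is small. The logarithms of the eigenvalues have complete asymptotic expansions whose coefficients are polynomials in Eisenstein series. In even dimensions these expansions converge and leave a geometrically small error. A formula in terms of polylogarithms gives the $m$th eigenvalue of each family with relative error $O(m^{-2})$, uniformly over all $\beta>0$. Best possible $\beta$-free bounds are obtained for the rank-one families, and the effect of the correction on the lower tail of the limit law is determined exactly.

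**Keywords:** BHEP test, covariance operator, eigenvalue asymptotics, Eisenstein series, Gaussian kernel, polylogarithm.

**MSC 2020:** Primary 45C05, 47G10; Secondary 11F11, 33C45, 41A60, 62H15.

## 1. Introduction

The BHEP tests of normality compare the empirical characteristic function of a standardized sample in $\mathbb R^d$ with $e^{-\|t\|^2/2}$. Distance is measured in $L^2(\mu_\beta)$, where $\mu_\beta=N_d(0,\beta^2I_d)$. The construction is due to Epps and Pulley (1983), Baringhaus and Henze (1988) and Henze and Zirkler (1990). Under normality the statistic converges in law to $\sum_j\lambda_j\xi_j^2$, with independent standard normal $\xi_j$. By Henze and Wagner (1997), the weights are the eigenvalues of $A^{[2]}$, where $A^{[p]}$ denotes the operator on $L^2(\mu_\beta)$ with kernel
$$K_p(s,t)=e^{-(\|s\|^2+\|t\|^2)/2}\sum_{j>p}\frac{(s^\top t)^j}{j!},\qquad p\in\mathbb N_0 .$$
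The order $p=0$ corresponds to a simple hypothesis and $p=1$ to estimation of the mean alone. Larger orders arise when all Hermite components of degree at most $p$ are projected out.

Baringhaus (1996) treated the simple hypothesis for a particular weight. Ebner and Henze (2023) derived a determinantal equation for $d=1$. Still for $d=1$, Gkoumas, Papadatos and Trevezas (2026) proved simplicity and parity alternation, also for higher-order corrections, and classified the coincidences with unperturbed even eigenvalues.

The closest work is Ebner, Edelmann, Henze, Ouimet and Richards (2026), cited below as EEHOR. Their Theorem 3.1 describes the spectrum of $A^{[2]}$ for all $d$ and $\beta$. In spherical harmonic degrees $\ell\ge3$ the eigenvalues are the numbers $c_\beta q^{\ell+2k}$, with $q$ and $c_\beta$ as in Section 2. In degrees $\ell\le2$, the eigenvalues $\lambda_{\ell,m}$ are roots of transcendental equations. Each root is located only up to a factor $q^{-2}$, or $q^{-4}$ when $\ell=0$, and these factors are unbounded as $\beta\downarrow0$. In applications, such as Ebner and Henze (2026), these eigenvalues are computed from truncated matrices.

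The present paper obtains formulas for these eigenvalues, for every order $p$. For the BHEP operator, the first terms of one of the formulas are
$$\lambda_{\ell,m}=c_\beta q^{\ell+2m+2}\,\frac{m+1+\ell+d/2}{m+1}\exp\Big\{-\frac{(d+2\ell)^2S_1}{2(m+1+\ell/2+d/4)^3}+O(m^{-5})\Big\},\quad \ell=1,2, \tag{1.1}$$
$$\lambda_{0,m}=c_\beta q^{2m+4}\,\frac{(m+2+d/2)(m+3+d/2)}{(m+1)(m+2)}\exp\Big\{-\frac{2(d+2)^2S_1}{(m+2+d/4)^3}+O(m^{-5})\Big\}, \tag{1.2}$$
where $S_1=\sum_{j\ge1}jq^{2j}/(1-q^{2j})$. Theorem 3.2 continues these expansions to all orders. It also gives an exact series with explicit error bounds, and an approximation that is uniform over the whole range of $\beta$. By Theorem 3.3 of EEHOR, the results for $p=2$ apply equally to the Henze–Zirkler operator.

Eisenstein series were found earlier in the asymptotics of the zeros of the deformed exponential function by Zhang (2016) and Wang and Zhang (2018). The pairing of terms on the two sides of a central index in Section 5.7 parallels their method. The angular decomposition is taken from EEHOR, and Lemma 4.2 extends a sign argument that they use in the radial sector.

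Notation is fixed in Section 2, and the theorems are stated in Section 3. Section 4 contains the reduction to sequence spaces and four lemmas. Proofs are given in Section 5. Section 6 concerns the limit law, and Section 7 compares (1.1) and (1.2) with published values.

## 2. Definitions and notation

Define $q\in(0,1)$ by $\beta^2=q/(1-q)^2$, and put
$$\rho=q^2,\qquad \kappa=\log(1/\rho),\qquad c_\beta=(1-q)^d .$$
Let $B$ be the operator on $L^2(\mu_\beta)$ with kernel $e^{-\|s-t\|^2/2}$. Let $h_{d,\ell}$ be the dimension of the space of homogeneous harmonic polynomials of degree $\ell$. Only degrees with $h_{d,\ell}>0$ are considered. Write $(a)_k$ for the rising factorial and $(z;\rho)_\infty=\prod_{k\ge0}(1-z\rho^k)$.

To a degree $\ell$ attach $a=d/2+\ell\ge1/2$ and $w_k=(a)_k/k!$. If $\ell\le p$, also put
$$r=\lfloor (p-\ell)/2\rfloor+1,\qquad \gamma=r(a+r-1).$$
For $p=2$ one has $r=2$ when $\ell=0$ and $r=1$ when $\ell=1,2$. To an index $m\in\mathbb N_0$ attach
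$$n=m+r,\qquad \nu=n+\frac a2,\qquad R_m=\prod_{i=0}^{r-1}\frac{n+a+i}{n-i}.$$
The sequence $R_m$ is decreasing, and $R_m=1+\gamma/\nu+O(\nu^{-2})$.

Unless stated otherwise, matrices are indexed by $0\le i,j<r$, and $e_0$ is the first unit vector. Set
$$M(x)=\Big[\sum_{k\ge0}\frac{k^{i+j}w_k\rho^k}{\rho^k-x}\Big],\qquad G_m(y)=\Big[\sum_{k\ge0,\;k\ne n}\frac{(k-n)^{i+j}w_k}{1-y\rho^{n-k}}\Big],$$
$$g_m(y)=w_n\big(G_m(y)^{-1}\big)_{00}-(R_m-1).$$

Let $S_k(t)=\sum_{j\ge1}j^kt^j/(1-t^j)$ and $S_k=S_k(\rho)$. The classical Eisenstein series are $E_2=1-24S_1$, $E_4=1+240S_3$ and $E_6=1-504S_5$. Let $\mathcal M_{2k}$ be the real span of the functions $E_2^iE_4^jE_6^l$ of $\rho$ with $2i+4j+6l\le2k$. Put
$$\theta_m=3(R_m-1)S_1(R_m^2\rho),$$
with $\theta_m=\infty$ if $R_m^2\rho\ge1$.

For $\alpha,u>0$, the boundary value of the polylogarithm satisfies
$$-\Gamma(\alpha)\operatorname{Li}_\alpha(e^u-\mathrm i0)=\mathrm{PV}\!\int_0^\infty\frac{\tau^{\alpha-1}}{1-e^{\tau-u}}\,d\tau+\mathrm i\pi u^{\alpha-1}. \tag{2.1}$$
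Define
$$\mathcal Z(u)=\det\big[-\Gamma(a+i+j)\operatorname{Li}_{a+i+j}(e^u-\mathrm i0)\big],\qquad \Theta(u)=\frac1\pi\arg\mathcal Z(u).$$
The argument is the continuous one that tends to zero as $u\to\infty$. Lemma 4.4 shows that it exists.

## 3. The spectral problem and main results

### 3.1. Corrections of arbitrary order

For $p=2$, the first theorem recovers the list of eigenvalues in Theorem 3.1 of EEHOR.

**Theorem 3.1 (Complete spectrum).** *Let $d\in\mathbb N$, $p\in\mathbb N_0$ and $\beta>0$. The operator $A^{[p]}$ is nonnegative, trace class and injective. Its eigenvalues are the following numbers, each counted $h_{d,\ell}$ times.*

*(i) For $\ell>p$, the numbers $c_\beta q^{\ell+2k}$, $k\in\mathbb N_0$.*

*(ii) For $\ell\le p$, the numbers $\lambda_{\ell,m}=c_\beta q^\ell x_m$, $m\in\mathbb N_0$. Here $x_0>x_1>\cdots$ are the positive zeros of $(1/x;\rho)_\infty\det M(x)$, whose singularities at the points $\rho^k$ are removable. Moreover,*
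$$\rho^{m+r}<x_m<\rho^m. \tag{3.1}$$

### 3.2. Formulas for the eigenvalues

For $\ell\le p$, write
$$\lambda_{\ell,m}=c_\beta q^{\ell+2m+2r}\,y_m .$$
Thus $x_m=\rho^ny_m$, and (3.1) says only that $1<y_m<\rho^{-r}$. The main result evaluates $y_m$.

**Theorem 3.2 (Explicit eigenvalues).** *Let $d\in\mathbb N$ and $0\le\ell\le p$.*

*(i) Exact series. If $\theta_m<1/2$, then*
$$y_m=R_m+\sum_{k=1}^\infty\frac1{k!}\,\frac{d^{k-1}}{dy^{k-1}}\,g_m(y)^k\Big|_{y=R_m}. \tag{3.2}$$
*The $k$th term has modulus at most $k^{-1}(R_m-1)\{\theta_m/(1-\theta_m)\}^k$, and*
$$|y_m-R_m|\le6(R_m-1)^2S_1(R_m^2\rho). \tag{3.3}$$
*For each $\beta$ the condition $\theta_m<1/2$ holds for all but finitely many $m$. For sufficiently small $\beta$ it holds for every $m$.*

*(ii) Expansion to all orders. There are functions $C_k\in\mathcal M_{2k}$, depending only on $a$ and $r$ and vanishing at $\rho=0$, such that for every $K\in\mathbb N_0$ and $\beta_0>0$,*
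$$\log y_m=\log R_m+\sum_{k=1}^K\frac{C_k(\rho)}{\nu^{2k+1}}+O(\nu^{-2K-3}),\qquad m\to\infty, \tag{3.4}$$
*uniformly for $0<\beta\le\beta_0$. Each $C_k$ is given by a finite recursion, and $C_1=-2\gamma^2S_1$.*

*(iii) Even dimensions. If $d$ is even and $\beta$ is fixed, then the full series converges for large $m$, and*
$$\log y_m=\log R_m+\sum_{k=1}^\infty\frac{C_k(\rho)}{\nu^{2k+1}}+O(\rho^m).$$

*(iv) Uniformity in the smoothing parameter. There is a constant $C=C(a,r)$ such that, for every $\beta>0$ and every $m\in\mathbb N_0$,*
$$\big|\log y_m-\kappa\,\Theta(\kappa\nu)\big|\le\frac{C\kappa}{\nu(1+\kappa\nu)}\le\frac C{\nu^2}. \tag{3.5}$$

*(v) Sharp bounds in rank one. If $r=1$, then for every $\beta>0$ and every $m\in\mathbb N_0$,*
$$1<y_m<1+\frac a{m+1}.$$
*The lower bound is the limit of $y_m$ as $\beta\to\infty$, and the upper bound is its limit as $\beta\downarrow0$.*

**Remark 3.1 (Scope).** Unless $\beta$ is small, part (i) leaves out finitely many leading eigenvalues. Parts (iv) and (v) have no restriction on $m$ or $\beta$. The error constants in (ii)–(iv) are not evaluated here. Whether the inequality $y_m<R_m$ of part (v) always holds for $r\ge2$ is left open.

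## 4. Block reduction and auxiliary estimates

By Proposition 4.2 of EEHOR, $L^2(\mu_\beta)$ has an orthonormal basis
$$\psi_{\ell,k,j}(t)=\mathrm{const}_\ell\cdot w_k^{-1/2}L_k^{(a-1)}\Big(\frac{1-\rho}{2q}\|t\|^2\Big)e^{-(1-q)\|t\|^2/2}\,Y_{\ell,j}(t)$$
with $B\psi_{\ell,k,j}=c_\beta q^{\ell+2k}\psi_{\ell,k,j}$. Here $L_k^{(a-1)}$ is a Laguerre polynomial. The $Y_{\ell,j}$, $1\le j\le h_{d,\ell}$, are homogeneous harmonic polynomials of degree $\ell$, orthonormal on the sphere.

On $\ell^2(\mathbb N_0)$ let $D=\operatorname{diag}(1,\rho,\rho^2,\ldots)$, and let
$$V_r=\big\{\big(\sqrt{w_k\rho^k}\,P(k)\big)_{k\ge0}:\ P\text{ a polynomial of degree}<r\big\},\qquad V_0=\{0\}.$$
Let $Q_r$ be the orthogonal projection onto $V_r^\perp$, and let $D_r$ be the restriction of $Q_rDQ_r$ to $V_r^\perp$.

**Proposition 4.1 (Block reduction).** *The closed span of $\{\psi_{\ell,k,j}:k\ge0\}$ is invariant under $A^{[p]}$. On this space $A^{[p]}$ is represented by $c_\beta q^\ell D$ if $\ell>p$, and by $c_\beta q^\ell D^{1/2}Q_rD^{1/2}$ if $\ell\le p$.*

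The first lemma identifies the index of a root.

**Lemma 4.2 (Interlacing and counting).** *The eigenvalues $x^{(r)}_m$ of $D_r$, taken in decreasing order, are simple and satisfy $x^{(r-1)}_{m+1}<x^{(r)}_m<x^{(r-1)}_m$. If $\rho^n<x<\rho^{n-1}$ and $M(x)$ is nonsingular with $n_+$ positive eigenvalues, then exactly $n-n_+$ eigenvalues of $D_r$ exceed $x$.*

The factor $R_m$ comes from an extremal problem. Write $\|P\|_k^2=\sum_{0\le i<k}w_i|P(i)|^2$.

**Lemma 4.3 (Polynomial estimates).** *Over nonzero polynomials $P$ of degree less than $r$, the maximum of $w_n|P(n)|^2/\|P\|_n^2$ is $R_m-1$. For such $P$ and $j\ge1$,*
$$w_{n+j}|P(n+j)|^2\le(R_m-1)R_m^j\|P\|_n^2,\qquad w_{n-j}|P(n-j)|^2\le2j(R_m-1)\|P\|_n^2\quad(j\le n).$$

The last two lemmas compare $M$ with a matrix of integrals. All constants in them depend only on $a$ and $r$. Let $\chi(z)=z/(e^z-1)$. For $u>0$ and a polynomial $f$, put
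$$\mathcal I_u(f)=\mathrm{PV}\!\int_0^\infty t^{a-1}f(t)\,\frac{\chi(u(t-1))}{1-t}\,dt .$$
Set $v=\min(u,1)$, $N=uv^{-a}$ and $E=1+N+|\mathcal I_u(1)|$. For $0\le i\le 2r-2$ let $f_i(t)=\{v(t-1)\}^i$, and for $i\ge1$ let $\sigma_i=\mathcal I_u(f_i)/N$. Define
$$Z(u)=N^{1-r}\det\big[\mathcal I_u(f_{i+j})+\mathrm i\pi f_{i+j}(1)\big]=\{\mathcal I_u(1)+\mathrm i\pi\}X+NY. \tag{4.1}$$
The second form is the expansion in the $(0,0)$ entry. In it, $X=\det[\sigma_{i+j}]_{1\le i,j<r}$, and $Y$ is a fixed real polynomial in the $\sigma_i$. For $r=1$ one has $X=1$ and $Y=0$.

**Lemma 4.4 (The phase).** *$Z(u)$ is a positive multiple of $\mathcal Z(u)$. On $(0,\infty)$ the $\sigma_i$ are bounded, and $|Z|\ge cE$ for some $c>0$. The phase $\Theta$ exists, and $|\Theta(u)|\le C/(1+u)$.*

**Lemma 4.5 (Discretization).** *Let $u=\kappa\nu$, and let $s\in(m,n)$ be a noninteger. Put*
$$\widehat w(\xi)=s^{1-a}\frac{\Gamma(\xi+a)}{\Gamma(\xi+1)},\qquad \mathcal S(f)=\sum_{k\ge0}\widehat w(k)f(k/s)\,\frac{\chi(\kappa(k-s))}{s-k}.$$
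*As $m\to\infty$, uniformly in $s$ and $\beta$,*
$$\mathcal S(f_i)=\mathcal I_u(f_i)+O(N/s)\quad(i\ge1),\qquad \mathcal S(1)=\mathcal I_u(1)+\widehat w(s)\,\pi\cot\pi s+O\big((1+N)/s\big).$$

## 5. Proofs

Theorem 3.1 follows from Proposition 4.1 and Lemma 4.2. Part (i) of Theorem 3.2 also needs Lemma 4.3, and it is used in all the later parts. Lemmas 4.4 and 4.5 enter only in part (iv).

### 5.1. Proof of Proposition 4.1

Define $T:\ell^2(\mathbb N_0^d)\to L^2(\mu_\beta)$ by $(Tc)(t)=e^{-\|t\|^2/2}\sum_\alpha c_\alpha t^\alpha/\sqrt{\alpha!}$. This operator is Hilbert–Schmidt, and it is injective because the series is entire. The exponential series gives $TT^*=B$ and $A^{[p]}=T(I-\Pi_p)T^*$, where $\Pi_p$ projects onto the coordinates with $|\alpha|\le p$.

Since $T$ and $B$ are injective, the polar decomposition reads $T=B^{1/2}U$ with $U$ unitary. Hence $A^{[p]}=B^{1/2}(I-\Pi)B^{1/2}$, where $\Pi=U\Pi_pU^*$ is the orthogonal projection onto $B^{-1/2}\operatorname{Ran}(T\Pi_p)$.

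The range of $T\Pi_p$ is spanned by the functions $e^{-\|t\|^2/2}\|t\|^{2i}Y_{\ell,j}(t)$ with $\ell+2i\le p$, that is, with $\ell\le p$ and $i<r$. Such a function is orthogonal to all basis functions with other angular indices. Its inner product with $\psi_{\ell,k,j}$ is a nonzero constant times
$$w_k^{-1/2}\int_0^\infty\tau^{a-1+i}e^{-\zeta\tau}L_k^{(a-1)}(\tau)\,d\tau=\Gamma(a)\,w_k^{1/2}(-\partial_\zeta)^i\{(\zeta-1)^k\zeta^{-k-a}\},$$
evaluated at $\zeta=1/(1-\rho)$. Here the classical Laplace transform of $\tau^{a-1}L_k^{(a-1)}(\tau)$ was used.

The right side equals $w_k^{1/2}\rho^kP_i(k)$ for a polynomial $P_i$ of degree $i$ with leading coefficient $\Gamma(a)\zeta^{-a}\{1/\zeta-1/(\zeta-1)\}^i\ne0$. Applying $B^{-1/2}$ divides by a constant multiple of $\rho^{k/2}$. The range of $\Pi$ is therefore the direct sum of one copy of $V_r$ for each pair $(\ell,j)$ with $\ell\le p$. ∎

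### 5.2. Proof of Lemma 4.2

The operator $D_r$ is compact, nonnegative and injective. The equation $D_rf=xf$ means that $f\perp V_r$ and $(D-x)f\in V_r$. We first show that, for $r\ge1$ and $x>0$,
$$f\perp V_r\ \text{ and }\ (D-x)f\in V_{r-1}\quad\Longrightarrow\quad f=0. \tag{5.1}$$
Write $x=\rho^s$. Multiplication by $k-s$ maps $V_{r-1}$ into $V_r$, so $\sum_k(k-s)(\rho^k-\rho^s)f_k^2=0$. The coefficient of $f_k^2$ is negative unless $k=s$. Thus $f$ has at most one nonzero coordinate, and $f\perp V_1$ forces $f=0$.

By (5.1), $D-x$ maps each eigenspace of $D_r$ injectively into the one-dimensional space $V_r/V_{r-1}$. This proves simplicity.

Suppose that $D_rf=xf$ with $f\ne0$, and that $D_{r-1}\tilde f=x\tilde f$. Then $\langle\tilde f,(D-x)f\rangle=\langle(D-x)\tilde f,f\rangle=0$. Since $(D-x)f$ and $V_{r-1}$ span $V_r$, we get $\tilde f\perp V_r$, and (5.1) gives $\tilde f=0$. So $D_r$ and $D_{r-1}$ have no common eigenvalue, and the interlacing given by the min–max principle is strict.

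The count is the usual additivity of inertia. The quadratic form of $D-x$ has positive index $n$. The spaces $V_r^\perp$ and $(D-x)^{-1}V_r$ are orthogonal for this form, and on the second space the form has matrix $M(x)$. If $M(x)$ is nonsingular, the two spaces intersect trivially and hence are complementary. Their positive indices therefore add up to $n$. The index on $V_r^\perp$ is the number of eigenvalues of $D_r$ above $x$. ∎

### 5.3. Proof of Lemma 4.3

Let $k\ge r$. The weights $w_0,\ldots,w_{k-1}$ are the Hahn weights with parameters $(a-1,0)$. By Koekoek, Lesky and Swarttouw (2010, §9.5), the monic orthogonal polynomial of degree $i<r$ has squared norm
$$\frac{(i!)^2(a)_i}{(a+2i)\{(a+i)_i\}^2}\cdot\frac{(a+i)_k}{(k-1-i)!}.$$
The Gram determinant $\Delta_k$ of the monomials of degree less than $r$ is the product of these squared norms. Hence
$$\frac{\Delta_{k+1}}{\Delta_k}=\prod_{i<r}\frac{k+a+i}{k-i}=R_{k-r}.$$
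The two Gram matrices differ by a matrix of rank one, so the ratio also equals $1+\max_Pw_k|P(k)|^2/\|P\|_k^2$. The case $k=n$ is the first assertion. Since $R_{k-r}\le R_m$ for $k\ge n$, we obtain $\|P\|_{n+j}^2\le R_m^j\|P\|_n^2$, and the bound at $n+j$ follows.

For $k\ge r$ we also have $w_k|P(k)|^2\le(1-1/R_{k-r})\|P\|_{k+1}^2$, and
$$1-\frac1{R_{k-r}}=1-\prod_{i<r}\Big(1-\frac{a+2i}{k+a+i}\Big)\le\frac\gamma{k+a}.$$
For $k<r$ one has $\gamma/(k+a)\ge1$. Hence $w_k|P(k)|^2\le\gamma(k+a)^{-1}\|P\|_n^2$ for every $k<n$. Take $k=n-j$. Then use $n\le2j(n-j+a)$, which holds because $a\ge1/2$, together with $\gamma/n\le R_m-1$. ∎

### 5.4. Proof of Lemma 4.4

Note that $\chi(u(t-1))/(1-t)=u/(1-e^{u(t-1)})$. The substitution $\tau=ut$ shows that $\mathcal I_u(t^i)+\mathrm i\pi$ is $u^{1-a-i}$ times (2.1) with $\alpha=a+i$. A real change of basis now proves the first assertion.

*Compact ranges of $u$.* Suppose that $Z(u)=0$. Then some complex polynomial $P\ne0$ of degree less than $r$ satisfies $\mathcal I_u(Pf)+\mathrm i\pi P(1)f(1)=0$ for all $f$ of degree less than $r$. Taking $f=\overline P$ and imaginary parts gives $P(1)=0$. Taking $f=\overline P/(1-t)$ then gives
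$$\int_0^\infty t^{a-1}\frac{|P(t)|^2}{(1-t)^2}\,\chi(u(t-1))\,dt=0,$$
which is impossible because $\chi>0$. Thus $Z$ has no zero. By continuity, it remains to treat the two ends of $(0,\infty)$.

*Large $u$.* Here $v=1$ and $N=u$. The function $1/(1-e^{u(t-1)})$ differs from $1/\{u(1-t)\}$ by at most $1$. Using this near $t=1$, dominated convergence gives $\mathcal I_u(f)/u\to\int_0^1t^{a-1}f(t)\,dt$. So the $\sigma_i$ are bounded, $E=O(u)$, and $Z/u$ tends to a positive Gram determinant. Since $\operatorname{Im}Z=\pi X$ is bounded, $\Theta$ exists and $\Theta(u)=O(1/u)$.

*Small $u$.* Here $v=u$ and $N=u^{1-a}$. As $u\downarrow0$, for $i\ge1$,
$$\frac{\mathcal I_u(f_i)}N=\mathrm{PV}\!\int_0^\infty\frac{\tau^{a-1}(\tau-u)^i}{1-e^{\tau-u}}\,d\tau\longrightarrow-\int_0^\infty\frac{\tau^{a+i-1}}{e^\tau-1}\,d\tau. \tag{5.2}$$
So the $\sigma_i$ are bounded, and $X$ tends to the determinant of a negative definite matrix (or equals $1$). Hence $\operatorname{Im}Z$ has constant sign near zero and is bounded away from zero there. In particular, $\Theta$ is bounded.

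If $a\le1$, then $N\le1$, and (4.1) gives $|Z|\ge c|\mathcal I_u(1)|-C$. Together with $|Z|\ge c$, this yields $|Z|\ge c'E$.

If $a>1$, then (5.2) also holds for $i=0$. Indeed, the range $\tau<2u$ contributes $O(u^{a-1})$, and the remaining integrand is dominated by $\tau^{a-1}/(e^{\tau/2}-1)$. Since $N\to\infty$, it follows that $E=O(N)$ and that $Z/N$ tends to the determinant of a negative definite matrix. ∎

### 5.5. Proof of Lemma 4.5

Put $u'=\kappa s$ and $J=(1/2,3/2)$. For large $m$ we have $u/2\le u'\le u$ and $u-u'=O(u/s)$. Define
$$\phi_i(t)=\frac{f_i(t)\chi(u'(t-1))-f_i(1)\mathbf 1_J(t)}{1-t}.$$
Then
$$\mathcal S(f_i)=\frac1s\sum_k\widehat w(k)\phi_i(k/s)+f_i(1)\sum_{k/s\in J}\frac{\widehat w(k)}{s-k}. \tag{5.3}$$

*The regular sum.* For $K\in\mathbb N$ one has $\sum_{k<K}\Gamma(k+a)/k!=\Gamma(K+a)/\{a\Gamma(K)\}=K^a/a+O(K^{a-1})$. Therefore
$$\frac1s\sum_{k<st}\widehat w(k)=\frac{t^a}a+O\big(s^{-1}(t+1/s)^{a-1}\big),\qquad t>0 .$$
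Integrating by parts, the first term of (5.3) differs from $\int_0^\infty t^{a-1}\phi_i\,dt$ by at most
$$\frac Cs\int_0^\infty(t+1/s)^{a-1}\,|d\phi_i(t)|. \tag{5.4}$$

For $u''\in[u/2,u]$ and $t\ge0$, we have
$$\chi(u''(t-1))\le C(1+u)e^{-vt/4},\qquad|\chi'(u''(t-1))|\le Ce^{-vt/4},\qquad|f_i(t)|\le(1+vt)^i. \tag{5.5}$$
If $i\ge1$, then $\phi_i=-vf_{i-1}\chi(u'(t-1))$. Since $v^2(1+u)\le2u$, (5.5) gives $|\phi_i'|\le Cue^{-vt/8}$. Thus (5.4) is $O(N/s)$.

Now let $i=0$. On $J$ we have $\phi_0=u'\{1/z-1/(e^z-1)\}$ with $z=u'(t-1)$. The bracket is monotone with values in $(0,1)$, so the variation on $J$ is at most $u\le1+N$. The jumps at the endpoints of $J$ have size $2$. Outside $J$,
$$|\phi_0'(t)|=\frac{u'^2}{4\sinh^2(u'(t-1)/2)}\le\frac{Ce^{-vt/4}}{(t-1)^2}.$$
This part contributes $O(1)$ to the integral in (5.4) if $a<2$, and $O(v^{1-a})=O(N)$ if $a\ge2$. Thus (5.4) is $O((1+N)/s)$.

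*The singular sum.* The partial fraction expansion of the cotangent gives $\sum_{k/s\in J}(s-k)^{-1}=\pi\cot\pi s+O(1/s)$. By Stirling's formula, $\widehat w(st)-t^{a-1}$ and its $t$-derivative are $O(1/s)$ on $J$. Consequently,
$$\sum_{k/s\in J}\frac{\widehat w(k)-\widehat w(s)}{s-k}=\int_J\frac{t^{a-1}-1}{1-t}\,dt+O(1/s)=\mathrm{PV}\!\int_J\frac{t^{a-1}}{1-t}\,dt+O(1/s).$$

These estimates prove the lemma with $\mathcal I_{u'}(f_i)$ in place of $\mathcal I_u(f_i)$. Finally, keep $f_i$ fixed. By (5.5),
$$\partial_{u''}\mathcal I_{u''}(f_i)=-\int_0^\infty t^{a-1}f_i(t)\chi'(u''(t-1))\,dt=O(v^{-a}).$$
Replacing $u'$ by $u$ therefore costs $O(N/s)$. ∎

### 5.6. Proof of Theorem 3.1

Proposition 4.1 gives $0\le A^{[p]}\le B$ and part (i). In particular, $A^{[p]}$ is trace class. If $D^{1/2}Q_rD^{1/2}f=0$, then $D^{1/2}f\in V_r$, so $f_k=\sqrt{w_k}P(k)$ for a polynomial $P$. Since $\sum_kw_k=\infty$, this forces $f=0$. Hence $A^{[p]}$ is injective.

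The operators $D^{1/2}Q_rD^{1/2}$ and $Q_rDQ_r$ are the two products of $D^{1/2}Q_r$ with its adjoint. They have the same nonzero eigenvalues, namely the simple eigenvalues $x_m=x_m^{(r)}$ of $D_r$. Iterating the interlacing in Lemma 4.2 gives (3.1).

Let $U_r:\mathbb R^r\to\ell^2(\mathbb N_0)$ be an isometry with range $V_r$, so that $Q_r=I-U_rU_r^*$. We have $I_r+zU_r^*D(I-zD)^{-1}U_r=U_r^*(I-zD)^{-1}U_r$. Factoring out $I-zD$ therefore gives
$$\det(I-zD^{1/2}Q_rD^{1/2})=(z;\rho)_\infty\,\frac{\det\big[\sum_kk^{i+j}w_k\rho^k/(1-z\rho^k)\big]}{\det\big[\sum_kk^{i+j}w_k\rho^k\big]}. \tag{5.6}$$
The left side is entire, and its zeros are the numbers $1/x_m$. At $z=1/x$, the determinant in the numerator equals $(-x)^r\det M(x)$. This proves (ii). ∎

### 5.7. Proof of Theorem 3.2

Write $R=R_m$.

**Part (i).** Put $t=R^2\rho<1$. On the disc $|y-R|\le R-1$ we have $1\le|y|\le R^2$. Let $W$ be the Gram matrix of the polynomials $(k-n)^i$, $i<r$, for the norm $\|\cdot\|_n$. In $G_m(y)-W$, the indices $k=n-j$ and $k=n+j$ carry the coefficients
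$$\frac{y\rho^j}{1-y\rho^j}\qquad\text{and}\qquad-\frac{\rho^j}{y-\rho^j}. \tag{5.7}$$
Their moduli are at most $t^j/(1-t^j)$ and $R^{-j}t^j/(1-t^j)$, respectively. Lemma 4.3 yields
$$\big\|W^{-1/2}\{G_m(y)-W\}W^{-1/2}\big\|\le(R-1)\sum_{j\ge1}\frac{(2j+1)t^j}{1-t^j}\le\theta_m .$$
The same lemma gives $w_n(W^{-1})_{00}=R-1$. By the Neumann series, $g_m$ is holomorphic near the disc, and on the disc
$$|g_m(y)|\le(R-1)\frac{\theta_m}{1-\theta_m}<R-1. \tag{5.8}$$

This is the hypothesis of Lagrange's theorem (Whittaker and Watson, 1927, §7.32). The equation $y=R+g_m(y)$ therefore has exactly one root $y^*$ in the disc, and $y^*$ is the right side of (3.2). Cauchy's estimate gives the bound on the terms, and (5.8) gives (3.3) for $y^*$.

It remains to show that $y^*=y_m$. The real function $y-R-g_m(y)$ is negative at $1$ and positive at $2R-1$. So $y^*$ is real, and the sign changes there. For $1<y<2R-1$, the matrix $G_m(y)$ is positive definite, and $M(\rho^ny)$ is congruent to
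$$G_m(y)-\frac{w_n}{y-1}e_0e_0^\top .$$
This matrix is nonsingular for $y\ne y^*$. It has $r$ positive eigenvalues if $y>y^*$, and $r-1$ if $y<y^*$. Since $y\rho<1$, Lemma 4.2 shows that the number of eigenvalues of $D_r$ above $\rho^ny$ is $m$ in the first case and $m+1$ in the second. Hence $x_m=\rho^ny^*$.

Finally, $\theta_m$ is nonincreasing in $m$ and tends to zero, and $\theta_0\to0$ as $\beta\downarrow0$. We record a consequence of (3.3):
$$y_m\to R_m\quad\text{as }\beta\downarrow0,\text{ for each fixed }m. \tag{5.9}$$

**Part (ii).** Let $\rho\le\rho_0<1$. Put $\delta=1/\nu$ and $y=e^{\delta\eta}$, where $|\eta-\gamma|\le1$. By (3.3), the number $\eta^*=\nu\log y_m$ satisfies $\eta^*=\gamma+O(\delta)$, uniformly in $\rho$. Define
$$H=\frac\delta{w_n}\big[\delta^{i+j}G_m(y)_{ij}\big]+\frac\delta2e_0e_0^\top .$$
At $y=y_m$ we have $w_n(G_m(y)^{-1})_{00}=y-1$. The Sherman–Morrison formula then gives $(H^{-1})_{00}=\frac2\delta\frac{y-1}{y+1}$. So $\eta^*$ solves
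$$\eta=\frac2\delta\operatorname{artanh}\Big\{\frac\delta2(H^{-1})_{00}\Big\}. \tag{5.10}$$

Introduce
$$\omega_j(z)=\prod_{i=0}^{j-1}\frac{1+(i+a/2)z}{1+(i+1-a/2)z}.$$
Then $w_{n+j}/w_n=\omega_j(\delta)$, and $w_{n-j}/w_n=\omega_j(-\delta)$ for $j\le n$. Expanding (5.7) in geometric series shows that $H_{ij}=\mathcal A(t^{i+j})+\mathcal B(t^{i+j})$, where, for a polynomial $f(t)$,
$$\mathcal A(f)=\frac\delta{w_n}\sum_{k<n}w_kf((k-n)\delta)+\frac\delta2f(0),$$
$$\mathcal B(f)=\delta\sum_{j,l\ge1}\rho^{jl}\big\{\mathbf 1_{j\le n}F_{j,l}(-\delta)-F_{j,l}(\delta)\big\},\qquad F_{j,l}(z)=\omega_j(z)f(jz)e^{-l\eta z}. \tag{5.11}$$

*Step 1: the functional $\mathcal A$.* For a polynomial $U$, let $U^\pm(\xi)=(\xi\pm a/2)U(\xi\pm1/2)$. The map $U\mapsto U^+-U^-$ sends $\xi^i$ to $(a+i)\xi^i$ plus lower terms of the same parity. So there is a $U$ of degree and parity $i$, with leading coefficient $1/(a+i)$, such that $U^+-U^-=\xi^i$.

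Put $\xi_k=k+a/2$. The identity $(k+a)w_k=(k+1)w_{k+1}$ gives $w_kU^+(\xi_k)=w_{k+1}U^-(\xi_{k+1})$, and $U^-(\xi_0)=0$. Telescoping yields $\sum_{k<n}w_k\xi_k^i=w_nU^-(\nu)$, and so
$$\mathcal A\big((1+t)^i\big)=\tfrac12\delta^{i+1}\{U^+(\nu)+U^-(\nu)\}.$$
The polynomial $U^++U^-$ has degree and parity $i+1$. By linearity, $\mathcal A(f)$ is an even polynomial in $\delta$. It does not depend on $\rho$ or $\eta$, and its constant term is
$$\mathcal A_0(f)=\int_{-1}^0(1+t)^{a-1}f(t)\,dt .$$

*Step 2: the functional $\mathcal B$.* Let $\mathrm B_i$ be the Bernoulli polynomials, and put $b_i(j)=\mathrm B_{i+1}(j+a/2)-\mathrm B_{i+1}(j+1-a/2)$. The coefficient of $z^i$ in $\log\omega_j(z)$ is
$$\frac{(-1)^{i-1}}{i(i+1)}\{b_i(j)-b_i(0)\}.$$
The polynomial $b_i$ has degree at most $i$. The reflection formula for Bernoulli polynomials gives $b_i(-j)=(-1)^ib_i(j)$. It follows that the Taylor coefficient $[z^i]F_{j,l}$ is a polynomial in $j$, $l$ and $\eta$. In each of its monomials, the total degree in $(j,l)$ is at most $i$ and has the parity of $i$.

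For large $\nu$, each value $F_{j,l}(\pm\delta)$ occurring in (5.11) is bounded by $C(\nu j)^C\rho_0^{-l/2}$. The terms with $jl>\sqrt\nu$ therefore contribute less than any power of $\delta$. On a disc $|z|\le c/(jl)$, the function $F_{j,l}$ is holomorphic and bounded independently of $j$ and $l$, because each factor of $\omega_j$ is $1+O(|z|)$. For $jl\le\sqrt\nu$, its Taylor remainder of order $i$ at $\pm\delta$ is thus $O((jl\delta)^i)$. Summing against $\rho^{jl}$, we obtain, uniformly in $\eta$ and $\rho$,
$$\mathcal B(f)=-2\sum_{k=1}^K\delta^{2k}\sum_{j,l\ge1}\rho^{jl}\,[z^{2k-1}]F_{j,l}+O(\delta^{2K+2}). \tag{5.12}$$

Ramanujan (1916) proved that $\sum_{j,l\ge1}j^{i}l^{i'}\rho^{jl}\in\mathcal M_{i+i'+1}$ whenever $i,i'\in\mathbb N_0$ and $i+i'$ is odd. The coefficient of $\delta^{2k}$ in (5.12) is therefore a polynomial in $\eta$ with coefficients in $\mathcal M_{2k}$.

*Step 3: inversion.* The constant term $H_0=[\mathcal A_0(t^{i+j})]$ of $H$ is positive definite and depends only on $a$ and $r$. Letting $m\to\infty$ in (5.10) shows that $(H_0^{-1})_{00}=\gamma$. Since $\mathcal M_{2j}\mathcal M_{2k}\subset\mathcal M_{2j+2k}$, the Neumann series turns (5.10) into
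$$\eta^*=\gamma+\sum_{k=1}^K\Phi_k(\eta^*)\delta^{2k}+O(\delta^{2K+2}),$$
where $\Phi_k$ is a polynomial with coefficients in $\mathcal M_{2k}$. Substituting this relation into itself $K$ times gives
$$\eta^*=\gamma+\sum_{k=1}^K\eta_k(\rho)\delta^{2k}+O(\delta^{2K+2}),\qquad\eta_k\in\mathcal M_{2k}.$$
The remainder is uniform in $\rho$. By (5.9), the same formula with $\rho=0$ holds for $\nu\log R_m$. Subtraction proves (3.4) with $C_k=\eta_k-\eta_k(0)$.

*Step 4: the first coefficient.* We have $[z]F_{j,l}=j(a-1)f(0)+jf'(0)-l\eta f(0)$. The $\delta^2$ coefficient of $\mathcal B(f)$ is therefore $-2S_1\{(a-1-\eta)f(0)+f'(0)\}$.

Let $P$ be the polynomial with coefficient vector $H_0^{-1}e_0$. Then $\mathcal A_0(Pf)=f(0)$ whenever $\deg f<r$, and $P(0)=\mathcal A_0(P^2)=\gamma$. Taking $f=(1+t)P'$ and integrating by parts gives
$$P'(0)=\int_{-1}^0(1+t)^aPP'\,dt=\tfrac12(\gamma^2-a\gamma).$$
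The first-order contribution of $\mathcal B$ to $(H^{-1})_{00}$ is $-\mathcal B(P^2)$. All other contributions to $\eta_1$ are independent of $\rho$. Hence
$$C_1=2S_1\{(a-1-\gamma)\gamma^2+\gamma(\gamma^2-a\gamma)\}=-2\gamma^2S_1 .$$

**Part (iii).** If $d$ is even, then $a\in\mathbb N$, and cancellation gives
$$\omega_j(z)=\prod_{i=1}^{a-1}\frac{1+(j+i-a/2)z}{1+(i-a/2)z}.$$
The denominator does not depend on $j$, and the numerator is a polynomial in $j$. Delete the indicator in (5.11). The resulting series converges uniformly for small complex $\delta$ and $|\eta-\gamma|\le1$. Together with Step 1, it defines a holomorphic matrix $\widehat H(\delta,\eta)$ that is even in $\delta$ and satisfies $\widehat H(0,\eta)=H_0$. The added terms have $j>n$, so $H-\widehat H=O(\rho^m)$.

With $\widehat H$ in place of $H$, the right side of (5.10) is holomorphic, even in $\delta$, and equal to $\gamma+O(\delta^2)$. For small $\delta$ it maps the disc $|\eta-\gamma|\le1/2$ into itself with Lipschitz constant at most $1/2$. Its fixed point $\widehat\eta(\delta)$ is holomorphic and even, and $\eta^*=\widehat\eta(1/\nu)+O(\rho^m)$.

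The function $\nu\log R_m=2\delta^{-1}\sum_{i<r}\operatorname{artanh}\{(i+a/2)\delta\}$ is also holomorphic at $\delta=0$. By uniqueness of asymptotic expansions, $\sum_kC_k\delta^{2k}$ is the Taylor series of the difference of these two holomorphic functions. This proves (iii).

**Part (iv).** Let $u=\kappa\nu$ and $\Theta=\Theta(u)$. Write $x_m=\rho^{s_m}$, so that $m<s_m<n$ and $\log y_m=\kappa(n-s_m)$.

For a noninteger $s\in(m,n)$, expand $\det[\mathcal S(f_{i+j})]$ as in (4.1). By Lemmas 4.4 and 4.5, the bounded quantities $X$ and $Y$ change by $O(1/s)$. Also $\widehat w(s)=1+O(1/s)$. Hence, for large $m$ and uniformly in $\beta$,
$$N^{1-r}\det[\mathcal S(f_{i+j})]=\operatorname{Re}Z+\cot(\pi s)\operatorname{Im}Z+O\Big(\frac{E+|\cot\pi s|}s\Big).$$
Multiplication by $\sin\pi s$ gives
$$\sin(\pi s)\,N^{1-r}\det[\mathcal S(f_{i+j})]=|Z|\sin\pi(s+\Theta)+O\Big(\frac{E|\sin\pi s|+1}s\Big). \tag{5.13}$$

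We have $\chi(\kappa(k-s))/(s-k)=\kappa\rho^k/(\rho^k-\rho^s)$. So the determinant in (5.13) is $\det M(\rho^s)$ times a positive continuous function of $s$. Both $\sin\pi s$ and $(\rho^{-s};\rho)_\infty$ have simple zeros at the integers in $(m,n)$, and no other zeros there. By Theorem 3.1, the left side of (5.13) therefore tends to zero as $s\to s_m$, whether or not $s_m$ is an integer.

Since $|Z|\ge cE$ and $E\ge(1+u)/2$, we obtain
$$|\sin\pi(s_m+\Theta)|\le\frac C\nu\Big(|\sin\pi s_m|+\frac1{1+u}\Big).$$
Moreover $|\sin\pi s_m|\le|\sin\pi(s_m+\Theta)|+\pi|\Theta|$, and $|\Theta|\le C/(1+u)$. Thus there is an $m_0=m_0(a,r)$ such that
$$\operatorname{dist}(s_m+\Theta,\mathbb Z)\le\frac C{\nu(1+\kappa\nu)}<\frac14,\qquad m\ge m_0,\ \kappa>0 .$$

Fix $m\ge m_0$. The operators $D$ and $Q_r$ are norm continuous in $\rho$, so $s_m+\Theta(\kappa\nu)$ is continuous in $\kappa$. Its nearest integer is therefore constant. As $\kappa\to\infty$, (5.9) gives $s_m\to n$, while $\Theta(\kappa\nu)\to0$. The nearest integer is thus $n$, and multiplication by $\kappa$ proves (3.5) for $m\ge m_0$.

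For each $m<m_0$, we have $0<\log y_m<r\kappa$. By (5.9), $\log y_m$ is also bounded as $\kappa\to\infty$. So $\log y_m=O(\kappa/(1+\kappa))$. The same bound holds for $\kappa\Theta(\kappa\nu)$ by Lemma 4.4. Enlarging $C$ completes the proof of (iv).

**Part (v).** Here $n=m+1$ and $R=1+a/n$. The lower bound follows from (3.1), and so does the upper bound when $R\rho\ge1$. Assume that $R\rho<1$. By Lemma 4.2 and Theorem 3.1, it suffices to show that $M(\rho^nR)>0$.

Set $w_k=0$ for $k<0$, and put $\Sigma_k=\sum_{i<k}w_i=kw_k/a$. Since $\Sigma_n/w_n=1/(R-1)$, the expansion of (5.7) gives
$$\frac{M(\rho^nR)}{w_n}=\sum_{j,l\ge1}\rho^{jl}\Big(\frac{w_{n-j}}{w_n}R^l-\frac{w_{n+j}}{w_n}R^{-l}\Big).$$
We have $w_{n+j}/w_n<R^j$. Also $\Sigma_{k+1}\ge R\Sigma_k$ for $k\le n$. Hence, for $i\ge0$,
$$\sum_{j>i}\frac{w_{n-j}}{w_n}=\frac{\Sigma_{n-i}}{w_n}\le\frac{R^{-i}}{R-1}=\sum_{j>i}R^{-j},$$
with equality at $i=0$. As $\rho^{jl}$ decreases in $j$, summation by parts gives $\sum_j\rho^{jl}w_{n-j}/w_n\ge\sum_j\rho^{jl}R^{-j}$. Consequently,
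$$\frac{M(\rho^nR)}{w_n}>\sum_{j,l\ge1}\rho^{jl}\big(R^{l-j}-R^{j-l}\big)=0 .$$
The last sum is a case of Kronecker's double series. It converges absolutely because $R\rho<1$, and it vanishes by interchanging $j$ and $l$. The two limits follow from (3.1) and (5.9). ∎

## 6. The lower tail of the limiting null distribution

Let $T^{[p]}=\sum_j\lambda_j\xi_j^2$ be the quadratic form built from the eigenvalues of $A^{[p]}$, and let $T^\circ$ be the one built from the explicit eigenvalues of $B$. Comparing lower tails through a ratio of Fredholm determinants is an established method for finite-rank perturbations; see Nazarov and Petrova (2023). Here $\prod_my_m$ diverges by (3.4), and the comparison acquires a logarithmic factor.

Put $b=\binom{d+p}{d}$, $\alpha=bd\{1/2+p/(d+1)\}$ and
$$\mathcal K=c_\beta^{-b}\,q^{-bdp/(d+1)}\Big(\frac{1-\rho}\kappa\Big)^{\alpha}\prod_{\ell\le p}\prod_{i<r}\Big\{\frac{i!}{\Gamma(a+r+i)}\Big\}^{h_{d,\ell}},$$
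where $a$ and $r$ depend on $\ell$ as in Section 2.

**Corollary 6.1.** *For fixed $d$, $p$ and $\beta$, as $\varepsilon\downarrow0$,*
$$\frac{\mathsf P(T^{[p]}\le\varepsilon)}{\mathsf P(T^\circ\le\varepsilon)}\sim\mathcal K^{-1/2}\Big\{\frac{(2/\kappa)^d}{d!\,\varepsilon}\Big\}^{b/2}\Big(\log\frac1\varepsilon\Big)^{(bd-\alpha)/2}.$$
*For the BHEP limit law, the exponent of the logarithm is $d(d+2)(d-3)/8$.*

*Proof.* Since $w_k\sim k^{a-1}/\Gamma(a)$, we have, as $z\to\infty$,
$$\sum_k\frac{k^iw_k\rho^k}{1+z\rho^k}\sim\frac{(\kappa^{-1}\log z)^{a+i}}{z\,\Gamma(a)(a+i)}.$$
Cauchy's formula gives $\det[1/(a+i+j)]=\prod_{i<r}(i!)^2/(a+i)_r$. The denominator in (5.6) is the product of the squared monic Meixner norms $i!(a)_i\rho^i(1-\rho)^{-a-2i}$, $i<r$ (Koekoek et al., 2010, §9.10).

Evaluate (5.6) at $-zc_\beta q^\ell$ and multiply over the sectors. There are $b$ monomials of degree at most $p$, and their degrees add up to $bdp/(d+1)$. It follows that
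$$\frac{\det(I+zA^{[p]})}{\det(I+zB)}\sim\mathcal K\,z^{-b}(\log z)^\alpha. \tag{6.1}$$

For either quadratic form $T$, let $L(u)=\log\mathsf Ee^{-uT}$. By Lifshits (1997),
$$\mathsf P(T\le\varepsilon)\sim\{2\pi u^2L''(u)\}^{-1/2}e^{L(u)+u\varepsilon}$$
for any $u=u(\varepsilon)$ such that $\{uL'(u)+u\varepsilon\}/\sqrt{u^2L''(u)}\to0$. With $z=2u$,
$$-2uL'(u)=\sum_j\frac{z\lambda_j}{1+z\lambda_j},\qquad2u^2L''(u)=\sum_j\Big(\frac{z\lambda_j}{1+z\lambda_j}\Big)^2 .$$
For $T^\circ$, both sums are asymptotic to $(2\kappa^{-1}\log z)^d/d!$. The operator $B-A^{[p]}$ is nonnegative of rank $b$. By interlacing, each sum changes by at most $b$ on passing to $T^{[p]}$.

The solution of $L'(u)=-\varepsilon$ for $T^\circ$ is therefore admissible for both forms. It satisfies $z\sim\{2\kappa^{-1}\log(1/\varepsilon)\}^d/(d!\,\varepsilon)$. The ratio of the two probabilities is asymptotic to (6.1) raised to the power $-1/2$, which gives the result. ∎

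## 7. Numerical evaluations

Table 7.1 evaluates (1.1) and (1.2), without their remainders, at $\beta=1$, where $S_1\approx0.225878$. The intervals are those of Theorem 3.1 of EEHOR, and the reference values are rounded from the tables in their Section 7. The comparison is an illustration and is not used in any proof.

**Table 7.1.** BHEP eigenvalues $\lambda_{\ell,m}$ for $\beta=1$.

| $d$ | $\ell$ | $m$ | Interval of EEHOR | (1.1) or (1.2) | Reference |
|---|---|---|---|---|---|
| 1 | 1 | 0 | $(3.4,\ 24)\times10^{-2}$ | $7.1229\times10^{-2}$ | $7.4275\times10^{-2}$ |
| 1 | 1 | 2 | $(0.73,\ 5.0)\times10^{-3}$ | $1.0787\times10^{-3}$ | $1.0800\times10^{-3}$ |
| 1 | 1 | 4 | $(1.6,\ 11)\times10^{-5}$ | $2.0179\times10^{-5}$ | $2.0182\times10^{-5}$ |
| 1 | 0 | 2 | $(2.8,\ 132)\times10^{-4}$ | $5.4777\times10^{-4}$ | $5.5194\times10^{-4}$ |
| 1 | 0 | 4 | $(6.0,\ 280)\times10^{-6}$ | $9.5264\times10^{-6}$ | $9.5384\times10^{-6}$ |
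| 2 | 2 | 1 | $(1.2,\ 8.1)\times10^{-3}$ | $2.6973\times10^{-3}$ | $2.7050\times10^{-3}$ |
| 10 | 1 | 2 | $(0.96,\ 6.6)\times10^{-5}$ | $2.6836\times10^{-5}$ | $2.6294\times10^{-5}$ |

## References

Baringhaus, L. (1996). Fibonacci numbers, Lucas numbers and integrals of certain Gaussian processes. *Proc. Amer. Math. Soc.* 124, 3875–3884.

Baringhaus, L. and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. *Metrika* 35, 339–348.

Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

Ebner, B. and Henze, N. (2023). On the eigenvalues associated with the limit null distribution of the Epps–Pulley test of normality. *Statist. Papers* 64, 739–752.

Ebner, B. and Henze, N. (2026). Four-moment approximations and fast $p$-values for BHEP tests of multivariate normality. arXiv:2609.35037.

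Epps, T. W. and Pulley, L. B. (1983). A test for normality based on the empirical characteristic function. *Biometrika* 70, 723–726.

Gkoumas, N., Papadatos, N. and Trevezas, S. (2026). Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.

Henze, N. and Wagner, T. (1997). A new approach to the BHEP tests for multivariate normality. *J. Multivariate Anal.* 62, 1–23.

Henze, N. and Zirkler, B. (1990). A class of invariant consistent tests for multivariate normality. *Comm. Statist. Theory Methods* 19, 3595–3617.

Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their $q$-Analogues*. Springer.

Lifshits, M. A. (1997). On the lower tail probabilities of some random series. *Ann. Probab.* 25, 424–442.

Nazarov, A. and Petrova, Y. (2023). $L_2$-small ball asymptotics for Gaussian random functions: a survey. arXiv:2305.08927.

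Ramanujan, S. (1916). On certain arithmetical functions. *Trans. Cambridge Philos. Soc.* 22, 159–184.

Wang, L. and Zhang, C. (2018). Zeros of the deformed exponential function. *Adv. Math.* 332, 311–348.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press.

Zhang, C. (2016). An asymptotic formula for the zeros of the deformed exponential function. *J. Math. Anal. Appl.* 441, 565–573.
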